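# An exponential lower bound on planar network reduction for the Steiner bi-objective shortest path problem

Claude

*Autonomous unpublished manuscript*

*Keywords:* Bi-objective shortest paths; Planar emulators; Vehicle routing with road-network information

**Abstract.** The Steiner Bi-objective Shortest Path Problem turns a road network into a multigraph, with one arc for each non-dominated (distance, time) vector between two terminals. We ask how far the network can be reduced without changing this multigraph. With a single objective, a two-way planar network with $n_T$ terminals can always be reduced to a planar network with $O(n_T^4)$ nodes. With two objectives, we construct planar networks with $n$ nodes and 514 terminals whose multigraph has $O(\log n)$ arcs, although every planar network with this multigraph has $\Omega(n)$ nodes. With $O(\alpha^2)$ terminals, the bound extends to approximation within any fixed factor $\alpha$. These instances use two very different speeds. We also determine the worst case for subnetworks of two-way networks with integer distances. With at most $p$ non-dominated vectors per pair and detours at most $\Delta$, it is $\Theta(n_T^4p^2\Delta)$ junctions, for $n_T\ge4$ and $2\le p\le\Delta+1$. This value is reached on planar networks with almost equal speeds.

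## 1. Introduction

When road segments carry both a distance and a travel time, a vehicle routing problem can be posed on two different graphs. The first is the road network itself (Letchford et al., 2014). The second is a multigraph $(T,D)$, in which the terminals $T$ (the depot and the customers) are linked by one arc for each efficient trade-off (Garaix et al., 2010).

Ben Ticha et al. (2021) call the passage from the first graph to the second the Steiner Bi-objective Shortest Path Problem (Steiner BSPP). Their algorithm MDA\* saves work by guiding labels towards the terminals. When time windows are present, they also remove nodes before the search. The running time is bounded in terms of the network size and of the largest detour $\Delta$ of an efficient path. In their experiments, networks have up to about 70,000 nodes, while a pair of terminals has on average at most a few dozen efficient paths.

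It is therefore natural to push the preprocessing further, and to replace the network by a small road network with the same multigraph. With one objective, a two-way network has such a replacement with $O(|D|^2)$ nodes, which is planar if the original network is planar. One could hope that some polynomial in $|D|$ still suffices with two objectives.

In this paper, we show that it does not. The contributions are:

- **An exponential lower bound.** There are planar networks with a constant number of terminals for which every planar replacement has $2^{\Omega(|D|)}$ nodes. The replacement may have new nodes, one-way arcs and arbitrary non-negative weights. It may also err by any fixed factor, on which the constants then depend. The ratio between the two speeds in these instances is exponential in $|D|$.
- **A tight bound for subnetworks.** A two-way network with integer distances has a subnetwork with the same multigraph and at most $(\Delta+1)|D|^2$ junctions. This is optimal up to a constant factor, even for planar networks with almost equal speeds.

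The first result limits guidance and preprocessing together. On its instances, a labeling algorithm that extends paths arc by arc creates exponentially more labels than it returns paths, whatever its selection rule and whatever planar replacement it runs on.

Section 2 reviews related work and Section 3 gives the definitions. The two results are proved in Sections 4 and 5.

## 2. Literature review

Our question lies between two lines of research:

- **Bi-objective shortest paths.** Hansen (1980) showed that the number of efficient paths can be exponential, so the multigraph can be exponentially larger than the network. We prove a separation in the opposite direction. Bökler et al. (2017) showed that the Pareto front between two nodes cannot be computed in output-polynomial time unless P = NP. That result concerns computation, and does not exclude the existence of a small equivalent network.
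- **Preserving terminal distances.** With one objective and undirected graphs, the union of consistently chosen shortest paths has $O(n_T^4)$ junctions (Coppersmith and Elkin, 2006; Krauthgamer et al., 2014). This is tight for subgraphs (Krauthgamer et al., 2014; see also Gajjar and Radhakrishnan, 2017). For arbitrary planar replacements, often called planar emulators, Krauthgamer et al. (2014) prove a lower bound of $\Omega(n_T^2)$, which is linear in the number of distances. If an error $1+\varepsilon$ is accepted, $n_T(\varepsilon^{-1}\log n_T)^{O(1)}$ nodes suffice for planar graphs (Chang et al., 2022).

We are not aware of earlier bounds of this type for Pareto fronts. By the upper bound just recalled, no undirected single-objective instance can require more than $O(|D|^2)$ nodes.

Several ingredients of our proofs come from other work. Kratochvíl and Matoušek (1991) discovered that forbidding some pairs of curves to cross can force other pairs to cross exponentially often. Our mechanism for this growth is the classical action of the Fibonacci matrix on the torus and on its quotient, the sphere with four marked points (Farb and Margalit, 2012). The successive triangulations that we use are a simple case of those studied by Guéritaud (2016). The new point is that a small table of Pareto fronts forces this structure on every planar network that reproduces it. In Section 5, the upper bound extends the tie-breaking argument of Coppersmith and Elkin (2006). The lower bound hides unwanted paths behind dominating ones, as in the reduction of Bökler et al. (2017).

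## 3. Problem definition, notation and basic properties

### 3.1. Problem definition

A *network* is a directed graph, possibly with parallel arcs, in which each arc has a non-negative distance $d$ and a non-negative time $t$. The cost vector of a path $P$ is $(d(P),t(P))$, and vectors are compared componentwise. A network is *two-way* if its arcs come in opposite pairs with equal weights. Such a pair is a *segment*.

An instance is a strongly connected network $G$ with $n$ nodes and a set $T$ of $n_T$ terminals. Unless stated otherwise, its distances are positive integers and its times are positive.

**Definition 1.** *Multigraph*

The multigraph $(T,D)$ has one arc from $u$ to $v$ for each non-dominated cost vector of a path from $u$ to $v$, for all distinct $u,v\in T$.

**Definition 2.** *Model*

Let $\alpha\ge1$. A network $H$ containing $T$ is an *$\alpha$-model* of $G$ if, for all $u,v\in T$:

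1. for every $u$–$v$ path of $G$ with cost vector $c$, some $u$–$v$ path of $H$ has cost vector at most $\alpha c$;
2. for every $u$–$v$ path of $H$ with cost vector $c$, some $u$–$v$ path of $G$ has cost vector at most $c$.

A 1-model is called *exact*. Equivalently, it has the same multigraph as $G$.

**Definition 3.** *Subnetwork and junction*

A subnetwork of a two-way network is obtained by deleting segments and non-terminal nodes. Its *junctions* are its nodes incident to at least three segments.

### 3.2. Additional notation and basic properties

We write $p$ for the largest number of non-dominated vectors of a pair of terminals. The *detour* $\Delta$ is the largest difference in distance between two efficient paths with the same pair of terminals as ends. It is the parameter of Ben Ticha et al. (2021), maximized over all origins. Thus $|D|\le n_T^2p$ and $p\le\Delta+1$.

The multigraph is itself an exact model, but it need not be planar when $n_T\ge5$. Two other ways of obtaining models will be useful.

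**Property 1.** *If $H$ is an exact model, the union of complete sets of efficient paths between its terminals is an exact model.*

**Property 2.** *Suppose that the minimum of $\omega d+(1-\omega)t$ between any two terminals is the same in $H$ and in $G$, for every $\omega\in[0,1]$. Then doubling the weights of $H$ gives a 4-model of $G$.*

**Proof.** In Property 1, every non-dominated vector is kept and no path is added. For Property 2, take a path between distinct terminals in either network, with cost vector $(d_0,t_0)$. The cases $\omega=0$ and $\omega=1$ show that $d_0,t_0>0$. The other network has a path with $d/d_0+t/t_0\le2$, whose cost vector is therefore at most $2(d_0,t_0)$. □

## 4. Lower bound for planar models

Let $F_0=0,F_1=1,F_2=1,\dots$ be the Fibonacci numbers.

**Theorem 1.** *For all integers $\alpha\ge1$ and $k\ge5$, there is a planar two-way instance with maximum degree four and two kinds of segments such that*

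$$n=512\alpha^2F_k+2,\qquad n_T=512\alpha^2+2,\qquad p\le72k,\qquad \Delta\le64\alpha^2F_k^2,$$

*and every planar $\alpha$-model has at least $F_k/(1024\alpha^2)$ nodes.*

For fixed $\alpha$, the multigraph has $O(\log n)$ arcs, and the lower bound is at once $\Omega(n)$, $2^{\Omega(|D|)}$ and $\Omega(\sqrt\Delta)$. It covers all reweighted minors of the instance, since these are planar.

The instance is a grid folded into a sphere. Its terminals can be triangulated in $k-1$ ways, each suited to a different trade-off between distance and time. A planar model must contain a rough drawing of each triangulation. Consecutive triangulations share two of their three edge directions, so these drawings cannot be chosen independently. We will deduce that the first and the last meet exponentially often.

### 4.1. The instance

Set $r=16\alpha$, $M=2\alpha F_k+1$ and

$$v_i=\big(F_i,\,(-1)^iF_{k-i}\big),\qquad 0\le i\le k.$$

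We have $v_{i+2}=v_i+v_{i+1}$. Hence all pairs $(v_i,v_{i+1})$ are bases of the same lattice $\Lambda\subset\mathbb Z^2$, whose index is

$$|\det(v_i,v_{i+1})|=F_{i+1}F_{k-i}+F_iF_{k-i-1}=F_k. \tag{1}$$

Let $\Gamma$ be the group of maps $z\mapsto\pm z+2r\lambda$ with $\lambda\in\Lambda$. The quotient $\Sigma=\mathbb R^2/\Gamma$ is a sphere. Indeed, writing $z=av_0+bv_1$, it is obtained from the cylinder $a\in\mathbb R/2r\mathbb Z$, $0\le b\le r$ by identifying $a$ with $-a$ on each boundary circle. Let $\pi:\mathbb R^2\to\Sigma$ be the projection. The centers of the half-turns in $\Gamma$ are the points of $r\Lambda$. They project to four points, which we call *corners*.

In the unit grid on $\mathbb Z^2$, give horizontal segments the cost vector $(M,1)$ and vertical segments the cost vector $(1,M)$. The network $G$ is the quotient of this grid by $\Gamma$. We write $[z]$ for the node represented by $z$, and take $T=\{[z]:z\in\Lambda\}$.

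The network is drawn on $\Sigma$, so it is planar. Modulo $2r\Lambda$, there are $4r^2F_k$ grid points and $4r^2$ lattice points. In both sets, four points are fixed by $z\mapsto-z$. Therefore $n=2r^2F_k+2$ and $n_T=2r^2+2$, as stated.

If $z=av_i+bv_{i+1}$, we call $(a,b)$ the *coordinates at scale $i$* and put $\|z\|_i=\max(|a|,|b|)$. Since $z=(b-a)v_{i+1}+av_{i+2}$,

$$\|z\|_{i+1}\le2\|z\|_i. \tag{2}$$

**Lemma 1.** *Let $0\le i\le k-2$ and $\theta>0$. If $|x|\le\theta F_{i+2}$ and $|y|\le\theta F_{k-i}$, then $\|(x,y)\|_i<2\theta$.*

**Proof.** Put $j=k-i$. Cramer's rule and (1) give

$$|a|F_k\le\theta(F_{i+2}F_{j-1}+F_{i+1}F_j)=\theta(F_k+F_{i+1}F_{j-1}),$$

$$|b|F_k\le\theta(F_{i+2}+F_i)F_j=\theta(F_k+F_iF_j+F_iF_{j-2}).$$

By the inequality $F_sF_{s'}\le F_{s+s'-1}$, the terms added to $F_k$ total at most $F_{k-1}$ in the first line and $F_{k-1}+F_{k-3}$ in the second. Both values are less than $F_k$, because $k\ge5$. □

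### 4.2. Size of the multigraph

**Lemma 2.** *The instance satisfies $p\le72k$ and $\Delta\le64\alpha^2F_k^2$.*

**Proof.** Walks from $[z]$ to $[z']$ are the projections of grid walks from $z$ to a point of $\Gamma z'$. Their displacements range over the two cosets $\pm z'-z+2r\Lambda$. An efficient path thus has cost vector $(M|x|+|y|,\,|x|+M|y|)$, where $(x,y)$ lies in one of these cosets and $(|x|,|y|)$ is non-dominated within that coset. We count such points in one coset.

Since $2r\Lambda$ contains $2rv_0=(0,2rF_k)$ and $2rv_k=(2rF_k,0)$, we have $|x|,|y|\le rF_k$. This gives $\Delta\le(M+1)rF_k\le64\alpha^2F_k^2$.

Let $i\in\{0,\dots,k-2\}$ be the least index with $|x|\le rF_{i+2}$. We claim that $|y|\le rF_{k-i+2}$. This is clear for $i=0$. For $i\ge1$, the coset contains a point $(x',y')$ with $\|(x',y')\|_{i-1}\le r$. It satisfies $|x'|\le rF_{i+1}<|x|$ and $|y'|\le rF_{k-i+2}$, so the claim follows from non-dominance.

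As $F_{k-i+2}\le3F_{k-i}$, Lemma 1 gives $\|(x,y)\|_i<6r$. A coset of $2r\Lambda$ has at most 36 such points. Summing over $i$ and over the two cosets gives $p\le72k$. □

### 4.3. Proof of the lower bound

Let $H$ be a planar $\alpha$-model. Any four points of a sphere can be moved to any other four by a homeomorphism. We can therefore draw $H$ on $\Sigma$ without crossings so that each terminal $[z]$ with $z\in r\Lambda$ is at its corner $\pi(z)$. Nothing is assumed about the positions of the other terminals. In topological statements, arc directions are ignored.

An *edge* will mean a line segment from some $z\in\Lambda$ to $z+v_j$, where $0\le j\le k$. Its midpoint is not in $\Lambda$, so only the identity of $\Gamma$ maps it to itself. For one edge in each $\Gamma$-orbit, use Definition 2 to choose a simple path of $H$ from $[z]$ to $[z+v_j]$ with cost vector at most

$$\alpha\,(MF_j+F_{k-j},\ F_j+MF_{k-j}). \tag{3}$$

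Map the edge onto this path, and extend the map to the orbit by $\Gamma$-invariance. We denote all these maps by $f$. On any plane graph made of edges, they form a continuous map into the drawing of $H$.

For $0\le i\le k-2$, the *edges of scale $i$* are those with direction $v_i$, $v_{i+1}$ or $v_{i+2}$. In coordinates at scale $i$, they form the unit square grid with one diagonal in each cell.

**Lemma 3.** *Let $e,e'$ be edges of scale $i$. If $e$ and $\Gamma e'$ are at least $r/4$ apart in the norm $\|\cdot\|_i$, then $f(e)$ and $f(e')$ are disjoint.*

**Proof.** Otherwise the two paths share a node. Follow the first up to this node, and then the second to its end. By (3) and Definition 2, $G$ has a walk between the same terminals with

$$d\le2\alpha(MF_{i+2}+F_k),\qquad t\le2\alpha(MF_{k-i}+F_k).$$

Lift it to a grid walk from an end of $e$ to an end of an edge in $\Gamma e'$. Its displacement $(x,y)$ satisfies $M|x|\le d$ and $M|y|\le t$. Since $M>2\alpha F_k$ and $x,y$ are integers, $|x|\le2\alpha F_{i+2}$ and $|y|\le2\alpha F_{k-i}$. Lemma 1 gives $\|(x,y)\|_i<4\alpha=r/4$, a contradiction. □

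Using coordinates at scale $i$, we define two connected $\Gamma$-invariant plane graphs:

- For $0\le i\le k-2$, the *holes* are the open squares $\|z-c\|_i<r/4$ with $c\in r\Lambda$. The graph $X_i$ consists of the edges of scale $i$ that avoid the holes. Its faces are triangles and holes.
- For $0\le i\le k-1$, the graph $Y_i$ is the union of the lines $a\in r/2+r\mathbb Z$ and $b\in r/2+r\mathbb Z$.

Every point of $Y_i$ is at least $r/2$ away from $r\Lambda$ in the norm $\|\cdot\|_i$. With (2), this gives

$$Y_i\cup Y_{i+1}\subset X_i\qquad(0\le i\le k-2). \tag{4}$$

Let $\Sigma^\circ$ be the sphere without its corners. The map $\pi:\mathbb R^2\setminus r\Lambda\to\Sigma^\circ$ is a regular covering with group $\Gamma$. The two ends of a lifted loop differ by an element of $\Gamma$, called its *monodromy* and defined up to conjugacy. The monodromy of a small loop around a corner is a half-turn.

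**Lemma 4.** *There are continuous maps $\tilde f_i:X_i\to\mathbb R^2\setminus r\Lambda$ with $\pi\circ\tilde f_i=f$, and a homomorphism $g:\Lambda\to\Gamma$ independent of $i$, such that*

$$\tilde f_i(z+2r\lambda)=g(\lambda)\,\tilde f_i(z)\qquad(z\in X_i,\ \lambda\in\Lambda). \tag{5}$$

**Proof.** Work at scale $i$ and consider the four $\Gamma$-invariant families of lines

$$a\in2r\mathbb Z,\qquad a\in r+2r\mathbb Z,\qquad b\in2r\mathbb Z,\qquad b\in r+2r\mathbb Z.$$

Modulo $\Gamma$, each family is a path of $r$ edges between two corners. Its image under $f$, which we call a *side*, is a connected subgraph of $H$ containing these corners. The sides link the four corners cyclically. Hence the union of any three sides is connected and contains all corners.

A unit cell outside the holes is at least $r/4$ away from both $a$-families, or from both $b$-families. It is also at least $r/2$ away from one of the two remaining families. By Lemma 3, the images of its edges avoid three sides. In particular, $f(X_i)\subset\Sigma^\circ$.

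The faces of a connected graph on the sphere are open disks. The image of the boundary of a triangle of $X_i$ therefore lies in a disk without corners, and has trivial monodromy.

Next consider a hole. It is at least $3r/4$ away from the two families that miss its center. The corresponding sides form a connected graph containing three corners. So the image of the boundary of the hole lies in a disk with at most one corner. Every loop in this disk that avoids the corner has monodromy of order at most two. The boundary of the hole is invariant under the half-turn about its center, so its image is one such loop traversed twice. Its monodromy is trivial too.

Every loop in $X_i$ is homotopic to a product of conjugates of face boundaries and their inverses. Thus $f$ has a lift $\tilde f_i$ on $X_i$. For $\lambda\in\Lambda$, the map $z\mapsto\tilde f_i(z+2r\lambda)$ is another lift. It equals $g_i(\lambda)\tilde f_i$ for a unique $g_i(\lambda)\in\Gamma$, and uniqueness makes $g_i$ a homomorphism.

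Finally, by (4), both $\tilde f_i$ and $\tilde f_{i+1}$ lift $f$ on the connected graph $Y_{i+1}$. Proceeding by increasing $i$, compose $\tilde f_{i+1}$ with an element of $\Gamma$ so that the two lifts agree there. As $Y_{i+1}$ is invariant under $2r\Lambda$, we obtain $g_{i+1}=g_i$. □

It remains to show that $g$ is non-degenerate. We use the classical parity theorem for $K_{3,3}$: *in every drawing of $K_{3,3}$ on the sphere in general position, the total number of crossings between edges without a common end is odd* (van Kampen, 1933; see also Tutte, 1970; Kleitman, 1976).

**Lemma 5.** *There is a linear map $B:\Lambda\to\Lambda$ with odd determinant such that $g(\lambda)$ is the translation by $2rB\lambda$.*

**Proof.** Define a homomorphism $\chi:\Gamma\to\{\pm1\}\times\Lambda/2\Lambda$ by sending $z\mapsto\pm z+2r\lambda$ to $(\pm1,\lambda\bmod2\Lambda)$. Its target is abelian of exponent two. Hence the value of $\chi$ on the monodromy of a loop depends only on the class of the loop in $H_1(\Sigma^\circ;\mathbb Z/2)$.

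Say that a loop *separates* two points if a generic curve between them crosses it an odd number of times. The class of a loop is determined by the pairs of corners that it separates.

Work at scale 0, and let $E$ be the line segment $b=r/2$, $0\le a\le2r$. The loop $\pi(E)$ has as monodromy the translation by $2rv_0$. It separates the two corners with $b=0$ from the two with $b=r$. The loop $f(E)$ has monodromy $g(v_0)$. We show that it separates the same pairs.

By Lemma 3, $f(E)$ avoids the sides given by $b=0$ and $b=r$. It is thus enough to show that it separates $f(u)$ from $f(w)$, where $u=(0,0)$ and $w=(r/2,r)$. Put $z_j=(jr/2,r/2)$ for $j=0,1,2,3$, and consider eight curves:

- the four quarters of $E$;
- the vertical curve from $z_0$ to $u$;
- the curve going vertically from $z_2$ to $(r,0)$, then horizontally to $u$;
- the vertical curves from $z_1$ to $w$ and from $z_3$ to $(3r/2,r)\in\Gamma w$.

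Their projections embed in $\Sigma$ the graph $K_{3,3}$ with parts $\{z_0,z_2,w\}$ and $\{z_1,z_3,u\}$, without its edge $uw$. If two of these projections have no common end, their preimages are disjoint subgraphs of the grid of mesh $r/2$. They are then at least $r/2$ apart, and their images under $f$ are disjoint by Lemma 3.

Perturb the eight images slightly into general position, keeping these pairs disjoint, and add a generic curve from $f(u)$ to $f(w)$. The edges of $K_{3,3}$ with no end in common with $uw$ are the quarters of $E$. By the parity theorem, $f(E)$ separates $f(u)$ from $f(w)$.

Consequently, $g(v_0)$ is a translation by $2r\lambda_0$ with $\lambda_0\equiv v_0\pmod{2\Lambda}$. Exchanging $a$ and $b$ shows that $g(v_1)$ is a translation by $2r\lambda_1$ with $\lambda_1\equiv v_1\pmod{2\Lambda}$. Set $Bv_0=\lambda_0$ and $Bv_1=\lambda_1$. Then $B$ is the identity modulo 2, so its determinant is odd. □

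**Proof of Theorem 1.** The parameters of the instance were computed in Section 4.1 and Lemma 2. Let $\tilde H$ be the preimage of $H$ in the torus $\mathbb R^2/2r\Lambda$. We identify the first homology group of this torus with $\Lambda$.

Take $2r$ consecutive edges of direction $v_0$ in $Y_0\subset X_0$, and $2r$ consecutive edges of direction $v_k$ in $Y_{k-1}\subset X_{k-2}$. By (5) and Lemma 5, their images under $\tilde f_0$ and $\tilde f_{k-2}$ give closed walks $C$ and $C'$ in $\tilde H$, with classes $Bv_0$ and $Bv_k$. Since $v_k=F_{k-1}v_0+F_kv_1$, their algebraic intersection number satisfies

$$|C\cdot C'|=F_k\,|\det B|\ge F_k.$$

For two simple cycles of an embedded graph, the absolute intersection number is at most the number of common nodes. Indeed, after one cycle is pushed slightly to its left, each common node contributes $-1$, $0$ or $1$.

Decompose $C$ and $C'$ into simple cycles, discarding back-and-forth traversals of an arc. By bilinearity, $|C\cdot C'|\le\sum_xN(x)N'(x)$, where $N(x)$ and $N'(x)$ count the visits of $C$ and $C'$ to the node $x$ of $\tilde H$.

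Each of the two walks projects to a concatenation of $2r$ simple paths of $H$. It therefore visits the preimages of a given node of $H$ at most $2r$ times in total. We conclude that $F_k\le4r^2|V(H)|=1024\alpha^2|V(H)|$. □

### 4.4. Consequences for solution methods

**Corollary 1.** *Take the instance of Theorem 1 with $\alpha=1$. On any exact planar model, a labeling algorithm that solves the Steiner BSPP by extending paths arc by arc creates at least $F_k/1024$ labels, although $|D|=O(k)$.*

**Proof.** By Property 1, the returned paths form an exact planar model. Each of its nodes has received a label. □

Ben Ticha et al. (2021) suggest weighted sums as a cheaper substitute for complete fronts. Keeping only this information does not allow a small planar network either.

**Corollary 2.** *Take the instance of Theorem 1 with $\alpha=4$. Every planar network that has the same optimal values between terminals for all weighted sums has $\Omega(n)$ nodes.*

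**Proof.** Apply Property 2. □

## 5. Tight bound for subnetworks

We now consider reductions that keep the original roads and weights. Chains of non-terminal nodes of degree two can be merged into single segments, so the relevant measure is the number of junctions.

### 5.1. Upper bound

**Theorem 2.** *Every two-way instance with non-negative integer distances and positive times has a subnetwork that is an exact model and has at most $(\Delta+1)|D|^2$ junctions. If the instance is planar, it has an exact planar model with at most $n_T+(\Delta+1)|D|^2$ nodes.*

**Proof.** Give the $j$-th segment an auxiliary weight $2^j$. For each unordered pair of terminals and each non-dominated vector, choose the path with this vector and least auxiliary weight. The union of these $|D|/2$ paths is an exact model.

Let $R\ne R'$ be subpaths of chosen paths, with the same ends. We claim that

$$1\le|d(R)-d(R')|\le\Delta. \tag{6}$$

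If $d(R)>d(R')+\Delta$, replacing $R$ by $R'$ shortens an efficient path by more than $\Delta$, which is impossible. Suppose now that $d(R)=d(R')$. By symmetry, assume that $R'$ is lexicographically smaller in time and auxiliary weight, and replace $R$ by $R'$. If the new walk is faster or repeats a node, it yields a path that dominates the chosen one. Otherwise it is a path with the same cost vector and a smaller auxiliary weight. Both cases are impossible, which proves (6).

Let $P,Q$ be chosen paths, and pick one node in each connected component of $P\cap Q$. Let $x(v)$ and $y(v)$ be the distances to such a node from the start of $P$ and of $Q$, measured along these paths. For two picked nodes $u,v$, put $\xi=x(v)-x(u)$ and $\eta=y(v)-y(u)$. By (6),

$$1\le\big||\xi|-|\eta|\big|=\min(|\xi-\eta|,|\xi+\eta|)\le\Delta.$$

Thus the integer functions $x-y$ and $x+y$ are both injective on the picked nodes. If $u$ is fixed, then at every other picked node one of these functions differs from its value at $u$ by at most $\Delta$. Hence $P\cap Q$ has at most $4\Delta+1$ components.

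At a junction $v$, take a chosen path $P$ through $v$, and a chosen path $Q$ using a segment at $v$ that $P$ does not use. Then $v$ is an end of a component of $P\cap Q$. There are therefore at most $2(4\Delta+1)\binom{|D|/2}{2}\le(\Delta+1)|D|^2$ junctions. Merging chains gives the second statement. □

**Remark.** When zero distances are allowed, the exponent of $\Delta$ in Theorem 2 is optimal even for arbitrary planar models. In Section 4, give horizontal segments the vector $(1,1)$ and vertical segments the vector $(0,M)$. Times are unchanged, and the distance of a walk is its number of horizontal segments. Lemma 2 then gives $p\le72k$ and $\Delta\le rF_k$. In Lemma 3 we get $|x|\le d\le2\alpha F_{i+2}$ directly, and the rest of the proof is unchanged. For $\alpha=1$ we thus have $|D|=O(k)$ and $\Delta=O(F_k)$, while planar models need $\Omega(F_k)$ nodes. This excludes any bound $|D|^{O(1)}(\Delta+1)^{1-\varepsilon}$ with $\varepsilon>0$.

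### 5.2. Lower bound

**Theorem 3.** *Let $n_T\ge4$, $2\le p\le\Delta+1$ and $\varepsilon>0$. There is a planar two-way instance with positive integer weights, $n_T$ terminals, at most $p$ non-dominated vectors per pair and detour at most $\Delta$, in which every subnetwork that is an exact model has at least*

$$\tfrac12\,\lfloor n_T/4\rfloor^4\,\lfloor p/2\rfloor^2\,\Delta$$

*junctions. Moreover, $|t/d-1|\le\varepsilon$ on every segment.*

With Theorem 2, the worst case is $\Theta(n_T^4p^2\Delta)$ junctions. It is $\Theta(n_T^4\Delta^3)$ when $p$ is not restricted.

**Proof.** Set

$$\kappa=\lfloor n_T/4\rfloor,\quad q=\lfloor p/2\rfloor,\quad L=\Delta-q+1,\quad W=\kappa^2q,\quad U=3\kappa^3,\quad K=UW(L+1).$$

We first build an acyclic graph whose arcs carry integer *offsets* $(\delta,\tau)$, for distance and time. Time offsets may be negative.

*Construction.* Take two bundles, numbered 1 and 2, each made of $W$ parallel directed *tracks*. Let the bundles cross $L+1$ times, like the strands of a braid. Each crossing is a $W\times W$ grid, in which every track of one bundle meets every track of the other at a node. Arcs inside a crossing have offset $(0,U)$. Between consecutive crossings, each track has a single arc, called a *link*. Links have offset $(0,K+1)$ in bundle 1 and $(1,0)$ in bundle 2.

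Each bundle has $\kappa$ sources and $\kappa$ targets, numbered from 0. These are terminals. The tracks of a bundle are indexed, in lexicographic order, by triples $(i,y,\beta)$ with $0\le i,y<\kappa$ and $0\le\beta<q$. Track $(i,y,\beta)$ starts at source $i$ with an arc of zero offset.

After the last crossing, each bundle enters its own exit grid, with one row per track and columns $0,\dots,\kappa-1$. Put $\omega_1=2K+1$ and $\omega_2=1$. In bundle $h$:

- track $(i,y,\beta)$ enters its row in column 0, by an arc of offset $(\beta,\ (\kappa-1-y)^2-\omega_h\beta)$;
- arcs from one column to the next in this row have offset $(0,2(i\kappa+y))$;
- arcs from one row to the next have zero offset, as does the arc from the last node of column $j$ to target $j$.

This graph can be drawn in a disk with the terminals on the boundary, the sources being consecutive and the targets being consecutive. Add a *hub* outside the disk. Arcs from the sources to the hub have offset $(q,-Z)$ for bundle 1 and $(0,K)$ for bundle 2, where $Z=K+\omega_1q$. Arcs from the hub to the targets have offset $(0,-Z)$ for bundle 1 and $(0,0)$ for bundle 2.

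*Every track is needed.* Fix source $i$ and target $j$ of bundle $h$. Minimize $\tau+\omega_h\delta$ over the paths between them that avoid the hub. Such a path has $L$ links, and all its arcs have non-negative value.

A path that follows track $(i,y,\beta)$ and then its row up to column $j$ has, apart from its links, the value $U(W-1)(L+1)+\sigma(y)$, where

$$\sigma(y)=(\kappa-1-y)^2+2j(i\kappa+y)<U.$$

This value is less than $K$. A link of the other bundle costs $K$ more than a link of bundle $h$, so no minimizer uses one. Changing tracks within a crossing requires an extra arc of value $U$, so no minimizer does this either. Moving early to a later row of the exit grid gives no gain. Finally, $\sigma(y)$ equals $(\kappa-1-y-j)^2$ plus a term independent of $y$.

The minimizers therefore follow the $q$ tracks $(i,\kappa-1-j,\beta)$, and each of these tracks gives one. Their distance offsets are distinct: $\beta$ in bundle 1 and $L+\beta$ in bundle 2. The path through the hub is longer than all of them in bundle 1, and slower than all of them in bundle 2. Each track thus provides a non-dominated vector that cannot be obtained without it. As $i$ and $j$ vary, all tracks are covered.

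*Fronts and detours.* Consider a source and a target of bundle 2. A path avoiding the hub has $0\le\delta\le L+q-1=\Delta$. Suppose that it has $\delta<L$ and leaves the last crossing on a track with third index $\beta$. It then uses more than $\beta$ links of bundle 1. So it has $\tau>K$ and is dominated by the hub path, whose offset is $(0,K)$. Efficient paths thus have $\delta\in\{0,L,\dots,L+q-1\}$.

For every other source–target pair, the hub path is the fastest and has $\delta\le q$. Efficient paths then have $0\le\delta\le q\le\Delta$. In all cases, there are at most $q+1\le p$ vectors and the detour is at most $\Delta$.

*Passing to a two-way network.* Choose integer levels $\ell$ that increase strictly along arcs, with level 0 at all sources and a common level $\ell^*$ at all targets. Let $S$ be the sum of $|\delta|+|\tau|$ over all arcs. Put $\mu=2S+1$ and take an integer $N>n_T\mu+S$. Replace each arc $(u,v)$ by a segment with cost vector

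$$N\big(\ell(v)-\ell(u)\big)\,(1,1)+(\delta,\tau).$$

Along the boundary of the disk, join the sources in one chain and the targets in another, by segments of cost $(\mu,\mu)$. Attach the remaining $n_T-4\kappa$ terminals as a pendant extension of the source chain. The network remains planar.

Between terminals of the same chain, the chain is the only efficient path. A source–target path that uses a chain segment, or an arc in reverse, has both costs at least $N\ell^*+\mu-S>N\ell^*+S$. It is dominated by the directed paths between the same terminals. The source–target fronts are therefore translates of those analyzed above, and so are the fronts between the added terminals and the targets. For $N$ large enough, $|t/d-1|\le\varepsilon$ on all segments.

A subnetwork that is an exact model contains all tracks. Hence all $(L+1)W^2$ nodes of the crossings are junctions. Since $q\le(\Delta+1)/2$, we have $L+1\ge\Delta/2$, and the bound follows. □

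## 6. Conclusion

A small multigraph does not imply a small equivalent planar road network. Even with a constant number of terminals, a multigraph with $O(\log n)$ arcs can require $\Omega(n)$ nodes in every planar model, exact or approximate within a fixed factor. For two-way networks, the detour $\Delta$ used in the analysis of MDA\* restores a polynomial bound, which is tight for subnetworks.

Several questions remain open. The instances of Theorem 1 have speed ratio $M^2$, and we do not know whether a bounded ratio allows exact planar models of size polynomial in $|D|$. For exact planar models of two-way networks with positive distances, up to factors polynomial in $|D|$, the best dependence on the detour lies between $\sqrt\Delta$ and $\Delta$. Finally, we have not optimized the number of terminals. The least number for which an exponential gap occurs is between 5 and 514.
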